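# Generalized SignSGD under Unbounded Smoothness for All Momentum Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized SignSGD is the Adam-type method that divides the momentum by a running root mean square of the momentum itself. Crawshaw et al. (2022) proved that it converges under coordinate-wise $(L_0,L_1)$-smoothness when $\beta_2<\beta_1^2$, the noise is bounded, and the gradients are bounded on a sublevel set. Their rate deteriorates at least like $(1-\beta_2)^{-3/2}$.

We prove a high-probability bound for every $(\beta_1,\beta_2)\in[0,1)^2$. It needs no gradient bound and only a $p$-th moment of the noise, $p\in(1,2]$. With a polynomially small stabilizer in the denominator, the rate is $T^{-(p-1)/(3p-2)}$ uniformly over $\beta_2\le\beta_1$, with no logarithmic factor. Under finite variance, the rate $T^{-1/4}$ holds uniformly up to $\beta_2=1-\Theta(\log T/T)$.

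We also prove two lower bounds. One determines the noise floor of every pair $(\beta_1,\beta_2)$ up to the fourth root of a logarithm. The other shows that uniformity in $\beta_2$ is impossible without a stabilizer.

## 1 Introduction

The curvature of many neural network losses grows with the size of the gradient. Zhang et al. [20] modeled this by $(L_0,L_1)$-smoothness and used it to explain gradient clipping. Crawshaw, Liu, Orabona, Zhang and Zhuang [3] introduced a coordinate-wise form of the condition. They showed that a close relative of Adam [10], which they called generalized SignSGD, converges under it at rate $\tilde O(T^{-1/4})$ without clipping.

Their theorem, however, is strongest where the algorithm is least like Adam. It requires $\beta_2<\beta_1^2$, it requires $\beta_1\to1$ in the noisy case, and its bound is smallest at $\beta_2=0$. Their experiments use $\beta_1=0.9$ and select $\beta_2\in\{0.98,0.999\}$, and they list this mismatch as a limitation. Later work on sign methods weakened the noise assumption for $\beta_2=0$ [11, 19], but did not address it.

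Our **first contribution** is a convergence theorem for all $(\beta_1,\beta_2)$. It uses one sample per step, allows infinite variance, and holds with high probability. For the algorithm exactly as written in [3], it removes the gradient bound, the restriction $\beta_2<\beta_1^2$ and the logarithm in the rate, and it improves the dependence on $\beta_2$. With a tiny stabilizer, that dependence disappears on the ranges given in the abstract.

Our **second contribution** is to determine what a large $\beta_2$ buys. For fixed $\beta_1,\beta_2$ and noise scale $\bar\sigma$, the worst-case accuracy reached with small learning rates is
$$\bar\sigma\,(1-\beta_1)^{1/4}\,\bigl(1-\max(\beta_1,\beta_2)\bigr)^{3/4-1/p},$$
up to the fourth root of a logarithm. Raising $\beta_2$ well beyond $\beta_1$ therefore helps when $p>4/3$ and hurts when $p<4/3$.

Section 2 reviews earlier work and Section 3 gives the assumptions. Section 4 presents the algorithm, the theorems and the main lemmas. Section 5 discusses limitations. All proofs are in the Appendix.

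**Notations** Vectors are bold, $\partial_jF$ is a partial derivative, $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. The indicator function is $\mathbb I$. A norm without a subscript is the *normalized* Euclidean norm $\|\boldsymbol z\|=\|\boldsymbol z\|_2/\sqrt d$. The letters $C,c$ denote positive universal constants that may change from line to line. In the theorems, $O(\cdot)$ hides only such constants, which do not depend on $p$.

## 2 Related Works

**Sign-Based Methods** SignSGD and its momentum version were analyzed with large batches in [2]. The use of momentum in place of large batches was developed for normalized SGD in [4]. Kornilov et al. [11] obtain high-probability bounds for batched SignSGD under heavy tails. Yu et al. [19] prove the rate $T^{-(p-1)/(3p-2)}$ in expectation for $\beta_2=0$, under a related coordinate-wise smoothness condition. This exponent is optimal in the Euclidean model [1, 21, 13]. We obtain it with high probability from single samples, and for $\beta_2>0$.

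**Adaptive Gradient Methods** Adam and RMSProp have been studied under relaxed smoothness in [12, 6, 22, 7], and RMSProp under coordinate-wise smoothness in [18]. The benefit of a large $\beta_2$ for Adam on finite sums is shown in [23]. Under heavy tails, the threshold $p=4/3$ appears in Liu's upper bound for AdaGrad [14]. Jin et al. [8] find the threshold $6/5$ for Adam with $\beta_2=1-1/T$, fixed dimension and a fixed positive initial second moment.

Kim and Fan [9] show that Adam attains the optimal exponent on smooth problems if its stabilizers are large and tuned coordinate by coordinate. They also show that, for $p<2$, no shared stabilizer achieves this uniformly in the dimension. Our stabilizer is shared and needs no coordinate-wise tuning.

**Normalizing by the Squared Momentum** Building the second moment from $\boldsymbol m_t^2$ was considered for smooth problems in [16, 17]. To our knowledge, [3] has remained the only guarantee for this update with $\beta_1,\beta_2>0$ under relaxed smoothness.

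**Borrowed Techniques** The logarithmic bound on the sum of squared updates is standard [5]. Stopping at the exit from a sublevel set follows [12]. Bounding the denominators through the descent term follows analyses such as [18, 9]. Our first lower bound uses the rare large gradients of [15], and it lets a misled coordinate cancel the progress of a slowed one, as in [9]. A staircase objective, used in our second lower bound, also appears in [8].

## 3 Settings and Preliminaries

We minimize $F:\mathbb R^d\to\mathbb R$ from a fixed point $\boldsymbol x_1$. At step $t$ we observe $\boldsymbol g_t=\nabla F(\boldsymbol x_t)+\boldsymbol\xi_t$, where $\boldsymbol\xi_t$ is adapted to a filtration $(\mathcal F_t)$.

**Assumption 1.** $F$ is differentiable, has a finite infimum $F^*$, and $F(\boldsymbol x_1)-F^*\le\Delta$ for some $\Delta>0$.

**Assumption 2** ([3])**.** There are $L_{0,j}>0$ and $L_{1,j}\ge0$ such that, whenever $\|\boldsymbol y-\boldsymbol x\|_2\max_iL_{1,i}\le1$,
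$$|\partial_jF(\boldsymbol y)-\partial_jF(\boldsymbol x)|\le\Bigl(\tfrac{L_{0,j}}{\sqrt d}+L_{1,j}|\partial_jF(\boldsymbol x)|\Bigr)\|\boldsymbol y-\boldsymbol x\|_2\qquad\text{for all }j.$$

**Assumption 3.** For some $p\in(1,2]$ and all $t,j$, we have $\mathbb E[\xi_{t,j}\mid\mathcal F_{t-1}]=0$ and $\mathbb E[|\xi_{t,j}|^p\mid\mathcal F_{t-1}]\le\sigma_j^p$.

The condition $|\xi_{t,j}|\le\sigma_j$ of [3] implies the moment bound with $p=2$. The coordinates of the noise may be dependent. We write
$$\bar L_0=\sum_jL_{0,j},\qquad \bar L_1=\sqrt d\,\max_jL_{1,j},\qquad\bar\sigma=\sum_j\sigma_j .$$
We use Assumption 2 only through its consequence
$$|\partial_jF(\boldsymbol y)-\partial_jF(\boldsymbol x)|\le\bigl(L_{0,j}+\bar L_1|\partial_jF(\boldsymbol x)|\bigr)\|\boldsymbol y-\boldsymbol x\|\qquad\text{if }\bar L_1\|\boldsymbol y-\boldsymbol x\|\le1.\tag{1}$$
It gives the familiar control of gradients by function values.

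**Lemma 1.** If $r>0$ and $r\bar L_1\le1$, then $\|\nabla F(\boldsymbol x)\|_1\le2(F(\boldsymbol x)-F^*)/r+\bar L_0r$.

## 4 The Generalized SignSGD Algorithm

> **Algorithm 1** (coordinate-wise operations, with $0/0=0$)
>
> Inputs: $\boldsymbol x_1$, $\beta_1,\beta_2\in[0,1)$, $\eta>0$, and a stabilizer $\zeta\ge0$. Set $\boldsymbol m_0=\boldsymbol v_0=0$.
>
> For $t=1,\dots,T$:
> 1. $\boldsymbol m_t=\beta_1\boldsymbol m_{t-1}+(1-\beta_1)\boldsymbol g_t$
> 2. $\boldsymbol v_t=\beta_2\boldsymbol v_{t-1}+(1-\beta_2)\boldsymbol m_t^2$
> 3. $\boldsymbol s_t=\sqrt{\boldsymbol v_t+\zeta^2}$ and $\boldsymbol u_t=\boldsymbol m_t/\boldsymbol s_t$
> 4. $\boldsymbol x_{t+1}=\boldsymbol x_t-\eta\boldsymbol u_t$

The choice $\zeta=0$ is the algorithm of [3]. Taking also $\beta_2=0$ gives SignSGD with momentum, while $\beta_1=0$ gives RMSProp. We put $s_{0,j}=\zeta$ and
$$a=1-\beta_1,\qquad b=1-\beta_2,\qquad\gamma=\min(a,b),\qquad\omega=\gamma/a,\qquad\ell=\log(e/\delta).$$

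### 4.1 Theoretical Convergence Analysis

**Theorem 1.** There is a universal constant $C_0$ with the following property. Let Assumptions 1–3 hold, and let $\beta_1,\beta_2\in[0,1)$, $\eta>0$, $\zeta\ge0$ and $\delta\in(0,1)$. Define
$$\Lambda=\log\Bigl(\frac{eT}\delta\Bigl(d+\frac{\Delta/\eta+\eta\bar L_0+\bar\sigma}\zeta\Bigr)\Bigr),\qquad K=\min\Bigl(\frac1b,\,1+\frac{a\Lambda}b\Bigr),\qquad\kappa=\min\Bigl(\frac1b,\,1+\frac{\Lambda\ell^2}{bT}\Bigr),$$
with $\Lambda=\infty$ if $\zeta=0$. Suppose that
$$\gamma T\ge C_0\ell^2\qquad\text{and}\qquad C_0\,\eta\bar L_1\ell\sqrt K\le a.\tag{2}$$
Then, with probability at least $1-\delta$,
$$\min_{t\le T}\|\nabla F(\boldsymbol x_t)\|_1=O\bigl(R+\sqrt{RS}\bigr),$$
where
$$R=\frac\Delta{\eta T}+\kappa\Bigl(\frac{\eta\bar L_0}a+\bar\sigma\gamma^{1-1/p}+d\zeta\Bigr),\qquad S=\bar\sigma a^{1/2}\gamma^{1/2-1/p}.$$

With the learning rate of [3], the bound takes a simple form.

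**Corollary 1.** Let $\eta=\sqrt{a\Delta/(\bar L_0T)}$ and $0<d\zeta\le\sqrt{\bar L_0\Delta/T}$. Suppose $\gamma T\ge2C_0^2\Lambda\ell^2(1+\bar L_1^2\Delta/\bar L_0)$. Then, with probability at least $1-\delta$,
$$\min_{t\le T}\|\nabla F(\boldsymbol x_t)\|_1=O\Biggl(\sqrt{\frac{\bar L_0\Delta}{aT}}+\Bigl(\frac{\bar L_0\Delta\bar\sigma^2\gamma^{1-2/p}}T\Bigr)^{1/4}+\bar\sigma a^{1/4}\gamma^{3/4-1/p}\Biggr).\tag{3}$$
Suppose moreover that $a=\min\bigl(1,(\bar L_0\Delta/(\bar\sigma^2T))^{p/(3p-2)}\bigr)$, and that $p=2$ or $\beta_2\le\beta_1$. Then the bound is $O(\epsilon_T)$, where
$$\epsilon_T=\max\Bigl(\bar\sigma^{\frac p{3p-2}}\bigl(\bar L_0\Delta/T\bigr)^{\frac{p-1}{3p-2}},\ \sqrt{\bar L_0\Delta/T}\Bigr).$$

*Proof.* Since $K/a\le2\Lambda/\gamma$, condition (2) holds. Also $\kappa\le2$, so $R=O\bigl(\sqrt{\bar L_0\Delta/(aT)}+\bar\sigma\gamma^{1-1/p}\bigr)$. Together with $\bar\sigma\gamma^{1-1/p}\le S$, this gives (3). Under the further conditions, $S=\bar\sigma a^{1-1/p}\le\sqrt{\bar L_0\Delta/(aT)}=\epsilon_T$. ∎

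For $p=2$, these values of $\eta$ and $\beta_1$ are exactly those of [3, Theorem 1]. That theorem involves $\rho=1-\sqrt{\beta_2}/\beta_1$, and $\rho\le1-\sqrt{\beta_2}\le b$. The table compares the results for this tuning. In the last column, $\zeta$ is a small enough negative power of $T$, $T$ is large, and $C'$ depends on the problem, on $\delta$ and on that power.

| | [3, Theorem 1] | Theorem 1, $\zeta=0$ | Corollary 1, $\zeta>0$ |
|---|---|---|---|
| Noise | bounded | finite variance | finite variance |
| Gradient bound in the rate | yes, if $\beta_2>0$ | no | no |
| Range of $\beta_2$ | $\beta_2<\beta_1^2$ | any, subject to (2) | $\beta_2\le1-C'\frac{\log T}T$ |
| Leading term | $\frac{\sqrt{\log(dT/\delta)}}{\rho\sqrt b}\,\epsilon_T$ | $\epsilon_T/b$ | $\epsilon_T$ |

In particular, the bound of [3] does not tend to zero once $b\le T^{-1/6}$.

The last term of (3),
$$\epsilon_\infty=\bar\sigma a^{1/4}\gamma^{3/4-1/p},$$
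does not decrease with $T$. For fixed $\beta_1,\beta_2$, a fixed small $\zeta>0$ and $\eta=T^{-1/2}$, the bound of Theorem 1 tends to $O(\epsilon_\infty)$. The next theorem shows that this floor is a property of the algorithm.

**Theorem 2.** Fix $p\in(1,2]$, $\beta_1,\beta_2\in[0,1)$ and $\bar\sigma,\bar L_0,\Delta>0$ with $\epsilon_\infty^2\le\bar L_0\Delta$. There are a convex $F$ on $\mathbb R^2$ and i.i.d. noise, satisfying Assumptions 1–3 with $\bar L_1=0$, such that for every sufficiently small $\zeta>0$,
$$\lim_{\eta\to0}\ \mathbb P\Bigl(\inf_{t\ge1}\|\nabla F(\boldsymbol x_t)\|_1\ge\frac{c\,\epsilon_\infty}{\log^{1/4}(e/\omega)}\Bigr)=1 .$$

Thus the floor is $\Theta(\bar\sigma a^{1-1/p})$ for all $\beta_2\le\beta_1$. For larger $\beta_2$ it is multiplied by $(b/a)^{3/4-1/p}$, up to the logarithm. For example, take $p=2$ and $\beta_1=0.9$. With $\beta_2=0$, the method can stall at a gradient of order $\bar\sigma$. With $b$ a suitable multiple of $\log T/T$, (3) gives the rate $(\log T/T)^{1/4}$.

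The stabilizer cannot be dropped from Corollary 1.

**Theorem 3.** Let $\zeta=0$. Fix $\eta,\bar L_0,\Delta>0$, $\beta_1,\beta_2\in[0,1)$ and $T\ge1/b$. There is an $F$ on $\mathbb R^2$, satisfying Assumptions 1 and 2 with $\bar L_1=0$, on which the noiseless run has
$$\min_{t\le T}\|\nabla F(\boldsymbol x_t)\|_1\ge c\sqrt{\bar L_0\Delta/(bT)} .$$

In this setting, Theorem 1 with the best $\eta$ gives $O\bigl(\sqrt{\bar L_0\Delta/(abT)}\bigr)$. So, for fixed $\beta_1$, the value $\kappa=1/b$ at $\zeta=0$ is sharp.

**Remark 1** The condition on $T$ in [3] is equivalent to $(10/\rho)\bar L_1\epsilon_T\le\sqrt b\,\bar L_0$. For the same tuning and $\zeta=0$, condition (2) reads $C_0\ell\bar L_1\epsilon_T\le\sqrt b\,\bar L_0$ and $\gamma T\ge C_0\ell^2$. The confidence level has moved from the rate into the burn-in.

**Remark 2** Fix $\beta_2$ and take $\zeta=0$, $a=\min(1,(\epsilon/\bar\sigma)^{p/(p-1)})$ and $\eta=a/(\bar L_0/\epsilon+C_0\bar L_1\ell/\sqrt b)$. Up to factors depending on $\beta_2$, Theorem 1 reaches accuracy $\epsilon$ after
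$$\Bigl(1+(\bar\sigma/\epsilon)^{\frac p{p-1}}\Bigr)\Bigl(\frac{\Delta\bar L_0}{\epsilon^2}+\frac{\Delta\bar L_1\ell}\epsilon+\ell^2\Bigr)$$
steps. For constant $\delta$, this has the form of the optimal Euclidean complexity of Liang and Luo [13]. A leading term free of $\delta$ is also known there for clipped SGD; see [13, Table 1].

We now describe the proof. The argument of [3] shows that each update in a coordinate with a large gradient has the right sign and is not too small. This fails when $\beta_1$ is fixed and the gradient is below the noise level. We work with averages of updates over blocks.

Let $W=\lceil2/a\rceil$ and $q=\beta_1^W$. Define the blocks $I_k=\{kW+1,\dots,(k+1)W\}$ and the windows $J_k=I_k\cup I_{k+1}$. Write $\langle z\rangle_k=\frac1W\sum_{t\in I_k}z_t$, and let $\mathbb E_k,\mathbb P_k$ be conditional on $\mathcal F_{kW}$. For a coordinate $j$, put
$$\lambda=\sigma_j\gamma^{1-1/p}+\frac{\eta L_{0,j}}a+\zeta,\qquad\nu=\lambda\omega^{1/p-1},\qquad H_k=\partial_jF(\boldsymbol x_{kW+1}),\qquad n_k=\langle|u_{\cdot,j}|\rangle_k,$$
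$$V_k=1+\frac1W\sum_{t\in J_k}\bigl(u_{t,j}^2+\|\boldsymbol u_t\|^2\bigr),\qquad Y_k=2a\max_{t\in J_k}\Bigl|\sum_{i=kW+1}^t\xi_{i,j}\Bigr|,\qquad Q_k=\frac{H_k^2}{s_{kW,j}+\lambda+\sqrt\omega|H_k|}.$$
Let $D_k$ be the largest value of $|\partial_jF-H_k|$ on the polygonal path through $\boldsymbol x_{kW+1},\dots,\boldsymbol x_{(k+2)W+1}$.

We omit the index $j$, and $\sum_j$ sums these quantities over the coordinates. The symbols $H,V,Y,Q,D$ without an index refer to block $k$. With $F_k=F(\boldsymbol x_{kW+1})-F^*$, integration along the path gives
$$F_{k+1}\le F_k-\eta W\sum_j\bigl(H\langle u\rangle_k-Dn_k\bigr).\tag{4}$$

The first lemma says that, with a stabilizer, updates have constant size on average, although one update can be as large as $b^{-1/2}$.

**Lemma 2.** We have $u_t^2\le1/b$ and $\beta_2s_{t-1}^2\le(1-bu_t^2)s_t^2\le s_{t-1}^2$. If $\zeta>0$ and $|m_i|\le M$ for all $i\le t$, then for $n\le t$,
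$$\sum_{i=t-n+1}^tu_i^2\le2n+b^{-1}\log(1+M^2/\zeta^2).$$

The next three lemmas assume the hypotheses of Theorem 1. They hold for $k<\tau$, where $\tau$ is the stopping index defined in Appendix A.3.

**Lemma 3.** Let $b>a/6$. Put $h_k=2|m_{kW}-H_k|+(s_{kW}-|H_k|)_+$ and $\Xi=\sqrt{|H|\min(|H|,Y)\,V}$. Then $h_{k+1}\le e^{-1/6}h_k+6(D+Y+\zeta)$, and
$$H\langle u\rangle_k-Dn_k\ge\tfrac14|H|-C\min(|H|,h_k)-C\,\Xi-C\lambda V .$$

**Lemma 4.** There is a universal $A_1$ such that, if $b\le a/6$ and $|H|\ge A_1\nu$, then
$$\mathbb E_k\Bigl[\tfrac14|H|(n_k+n_{k+1})-4\langle(Hu)_-\rangle_{k+1}+\langle(Hu)_-\rangle_k\Bigr]\ge cQ-C\lambda\,\mathbb E_kV .$$

**Lemma 5.** If $b\le a/6$ and $|H|\le2A_1\nu$, then
$$\mathbb E_k\bigl[H(\langle u\rangle_{k+1}-q\langle u\rangle_k)\bigr]\ge\tfrac12Q-C\lambda\,\mathbb E_kV .$$

*Proof sketch of Theorem 1.* When $b>a/6$, the denominator forgets its past within a few blocks. A momentum of the wrong sign is being pulled toward zero, so it can rarely be much larger than its own recent average. This gives Lemma 3.

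When $b\le a/6$, the denominator decays slowly. Subtracting a multiple of the previous block then cancels the momentum inherited from the past. Lemma 4 does this for gradients above the noise level. Lemma 5 does it for gradients below that level, where progress is visible only in the mean.

The errors $\lambda V$ sum by Lemma 2. Until the iterates leave a sublevel set, the progress of each block is bounded, however large the noise is. This yields exponential concentration, which in turn shows that the iterates do not leave that set. Finally, a bound on the denominators converts $\sum_jQ$ into a gradient norm.

## 5 Conclusion and Limitations

Generalized SignSGD tolerates unbounded smoothness and heavy-tailed noise without any ordering between $\beta_1$ and $\beta_2$. With a small stabilizer and finite variance, a large $\beta_2$ costs nothing in the tuned rate, and it lowers the noise floor when $\beta_1$ is fixed.

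**Limitations** First, the analysis concerns Algorithm 1 and not Adam itself. Second, Theorem 2 leaves a gap of $\log^{1/4}(e/\omega)$ when $\beta_2>\beta_1$, and Theorem 3 gives sharpness at $\zeta=0$ only for noiseless problems and fixed $\beta_1$. Third, both lower bounds are specific to this algorithm; we prove no minimax bound for the coordinate-wise class. Finally, the tuning uses problem constants, and we do not treat noise that grows with the gradient, which [19] handles for $\beta_2=0$ with mini-batches.

## A Appendix

### A.1 Properties of the Objective and of the Update

**Proof of Lemma 1.** Let $\boldsymbol y=\boldsymbol x-r\operatorname{sign}\nabla F(\boldsymbol x)$, so that $\|\boldsymbol y-\boldsymbol x\|\le r$. Integrating (1) along the segment gives
$$F^*\le F(\boldsymbol y)\le F(\boldsymbol x)-r\|\nabla F(\boldsymbol x)\|_1+\tfrac{r^2}2\bigl(\bar L_0+\bar L_1\|\nabla F(\boldsymbol x)\|_1\bigr).$$
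Use $r\bar L_1\le1$ and rearrange. ∎

**Proof of Lemma 2.** The first claims follow from $m_t=u_ts_t$, from $s_{t-1}\ge\zeta$, and from the identity $s_t^2-bm_t^2=\beta_2s_{t-1}^2+b\zeta^2$. For the last claim, $u_i^2\le2$ if $b\ge1/2$. If $b<1/2$, then
$$bu_i^2\le-\log(1-bu_i^2)\le\log(s_i^2/s_{i-1}^2)-\log\beta_2\le\log(s_i^2/s_{i-1}^2)+2b.$$
Sum over $i$ and use $\zeta^2\le s_i^2\le M^2+\zeta^2$. ∎

### A.2 Proofs of the Lower Bounds

Fix a convex $C^2$ function $\varphi$ with $\varphi(z)=z$ for $z\ge-\Delta/2$, and with $\varphi\ge-\Delta$, $0\le\varphi'\le1$ and $\varphi''\le C/\Delta$. Both constructions start at the origin of $\mathbb R^2$. In two dimensions, Assumption 2 holds with $L_{0,j}=\bar L_0/2$ and $L_{1,j}=0$ as soon as all Hessian entries have modulus at most $\bar L_0/4$.

**Proof of Theorem 2.** We take $F(\boldsymbol x)=\varphi(\boldsymbol w^\top\boldsymbol x)$ and bounded noise with $\sigma_1=\sigma_2=\bar\sigma/2$.

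First feed the recursions with $\boldsymbol g_t=\boldsymbol w+\boldsymbol\xi_t$. The resulting updates do not depend on $\eta$. The pair $(\boldsymbol m_t,\boldsymbol v_t)$ approaches its stationary version, driven by two-sided noise, geometrically fast. Since $\zeta>0$, so does $\boldsymbol u_t$. By the ergodic theorem, the time averages of $u_{t,j}$ and $u_{t,j}^2$ converge almost surely to the stationary means $\mathbb Eu_j$ and $\mathbb Eu_j^2$. Lemma 2 gives $\mathbb Eu_j^2\le2$. The next two steps concern the stationary process.

*A coordinate that moves uphill.* Let $\pi=c_1\gamma/\log(e/\omega)$ and $w_2=c_2\bar\sigma\pi^{1-1/p}$, for small universal $c_1$ and $c_2\le1/8$. Let $B_t$ be i.i.d. Bernoulli($\pi$) and put $\xi_{t,2}=2w_2(B_t-\pi)/\pi$. Then $\mathbb E|\xi_{t,2}|^p\le2\pi(2w_2/\pi)^p\le\sigma_2^p$. Moreover,
$$m_{t,2}=w_2(z_t-1),\qquad z_t=\frac{2a}\pi\sum_{i\ge0}\beta_1^iB_{t-i},\qquad\mathbb Ez_t^2\le4+\frac{4a}\pi\le\frac{8a}\pi .$$

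Let $n=\lfloor1/(400\pi)\rfloor\ge1/(800\pi)$. The event $\mathcal E=\{B_{t-n+1}=\dots=B_t=0\}$ has probability at least $1-1/400$. On it, $z_{t-i}=\beta_1^{n-i}z_{t-n}$ for $i\le n$.

Put $\tilde z=z_t^2+\sum_{i\ge0}b\beta_2^iz_{t-i}^2$ and $y=\log(e/\omega)\ge1$. Splitting the sum at $i=n/2$ gives
$$\mathbb E[\tilde z\,\mathbb I_{\mathcal E}]\le\frac{8a}\pi\bigl(\beta_1^{2n}+\beta_1^n+\beta_2^{n/2}\bigr)\le\frac{24a}\pi e^{-\gamma n/2}\le\frac{24y}{c_1}e^{y-y/(1600c_1)}\le\frac1{1600}$$
if $c_1$ is small enough. Hence $\tilde z\le1/4$ with probability at least $1-1/200$.

Let $\zeta\le w_2/2$. When $\tilde z\le1/4$, we have $m_{t,2}\le-w_2/2$ and $s_{t,2}\le2w_2$, so $u_{t,2}\le-1/4$. Using Cauchy–Schwarz on the complementary event,
$$\mathbb Eu_2\le-\tfrac14\cdot\tfrac{199}{200}+\sqrt{2/200}\le-\tfrac18 .$$

*A coordinate that moves slowly.* If $\omega>1/144$, take $w_1=0$ and $\xi_{t,1}=0$. Otherwise let $\pi'=12b$ and $\xi_\star=\sigma_1\pi'^{-1/p}$. Let $\xi_{t,1}$ equal $\xi_\star$ or $-\xi_\star$ with probability $\pi'/2$ each, and $0$ otherwise. Put
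$$e_t=a\sum_{i\ge0}\beta_1^i\xi_{t-i,1},\qquad\hat s^2=\zeta^2+\sum_{i\ge0}b\beta_2^ie_{t-i}^2 .$$

Let $n'=\lceil1/a\rceil$, and split the times $t,t-1,\dots$ into consecutive groups of length $3n'$. Call a group good if it has exactly one nonzero noise value, at a time $t_0$ in its middle third. Since $3n'\pi'\le1/2$, the groups are independently good with a probability $P\ge n'\pi'/2=6n'b$.

In a good group, $|e_{t_0}|$ or $|e_{t_0-1}|$ is at least $a\xi_\star/2$. At every other step of the group, $e$ is multiplied by $\beta_1$. Summing over the $n'$ times starting at $t_0$, or over the $n'$ times ending at $t_0-1$, shows that $\sum e_i^2\ge ca\xi_\star^2$ over the group.

Let $I\ge1$ be the index of the most recent good group. Then $\hat s^2\ge cab\xi_\star^2\beta_2^{3n'I}\ge cS^2\beta_2^{3n'I}$. Since $I$ is geometric,
$$\mathbb E\beta_2^{-3n'I}=\frac P{P-1+\beta_2^{3n'}}\le\frac P{P-3n'b}\le2 .$$
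Thus $\mathbb E\hat s^{-2}\le C/S^2$.

Now $m_{t,1}=w_1+e_t$, and $|s_{t,1}-\hat s|\le w_1$ by the triangle inequality. Also
$$u_{t,1}=\frac{e_t}{\hat s}+\frac{w_1+u_{t,1}(\hat s-s_{t,1})}{\hat s}.$$
The first term has mean zero by symmetry. So $\mathbb Eu_1\le w_1\mathbb E[(1+|u_1|)/\hat s]\le Cw_1/S$. We take $w_1=c_3\sqrt{w_2S}$ with $c_3$ small.

*Conclusion.* In both cases $\mathbb E\,\boldsymbol w^\top\boldsymbol u\le Cc_3^2w_2-w_2/8<0$. Hence $U=\sup_t\sum_{i\le t}\boldsymbol w^\top\boldsymbol u_i$ is almost surely finite. On the event $\eta U\le\Delta/2$, induction shows that the run on $F$ has these updates and that $\nabla F(\boldsymbol x_t)=\boldsymbol w$ for all $t$. The probability of this event tends to one as $\eta\to0$.

Note that $\epsilon_\infty=\omega^{-1/4}\bar\sigma\gamma^{1-1/p}$ and $\epsilon_\infty^2=S\bar\sigma\gamma^{1-1/p}$. Therefore
$$c\,\epsilon_\infty\log^{-1/4}(e/\omega)\le\|\boldsymbol w\|_1\le(c_2+c_3)\epsilon_\infty .$$
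The Hessian entries are at most $C\|\boldsymbol w\|_1^2/\Delta$, which is at most $\bar L_0/4$ for small $c_2,c_3$. ∎

**Proof of Theorem 3.** Let $c_1\le1$ be small, $w=\frac{c_1}{16}\sqrt{\bar L_0\Delta/(bT)}$ and $r=\eta/(2\sqrt b)$. Feed the algorithm with $\boldsymbol g_t=(-w,-\iota2^t)$, where $\iota>0$, and call the iterates $(x_t,y_t)$. Since $\zeta=0$, they do not depend on $\iota$.

In the first coordinate, $|m_t|=w(1-\beta_1^t)$ is concave in $t$. So $|m_i|\ge|m_t|/2$ for $t/2\le i\le t$, and
$$|u_t|\le2\bigl(1-\beta_2^{t/2}\bigr)^{-1/2}\le2\sqrt{1+2/(bt)}\le4\sqrt{T/t}.$$
Together with $|u_t|\le b^{-1/2}$, this gives $x_{t+1}\le\min(8\eta\sqrt{tT},\,2rt)$.

In the second coordinate, $|m_t|\ge2|m_{t-1}|$. So $v_t\le\frac43bm_t^2$ and $y_{t+1}-y_t\ge r$.

Let $P=c_1\min(\bar L_0r^2,\,r\sqrt{\bar L_0\Delta})$. Choose a $C^2$ staircase $\psi_0$, constant outside $[y_1,y_T]$, with
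$$\psi_0(y_t)=(t-1)P,\qquad\psi_0'(y_t)=0,\qquad|\psi_0'|\le CP/r,\qquad|\psi_0''|\le CP/r^2 .$$
Choose a smooth compactly supported $\psi_1$ with $\psi_1(y_t)=0$ and $\psi_1'(y_t)=-2^t$ for $t\le T$. Set
$$F(x,y)=\varphi\bigl(\psi_0(y)+\iota\psi_1(y)-wx\bigr).$$
For small $\iota$, the Hessian entries are at most $Cc_1\bar L_0\le\bar L_0/4$.

We claim that $wx_{t+1}\le\Delta/2+tP$ for $t<T$. If $P=c_1\bar L_0r^2$, then $wx_{t+1}\le c_1r\sqrt{\bar L_0\Delta t}\le\sqrt{\Delta tP}\le\Delta/2+tP$. Otherwise $wx_{t+1}\le2wrt\le tP$.

Every $(x_t,y_t)$ with $t\le T$ therefore lies where $\varphi$ is the identity, and the gradient there is $\boldsymbol g_t$. These points are thus the iterates of the run on $F$, and their gradients have norm at least $w$. ∎

### A.3 Proof of Theorem 1

We use a universal constant $A\ge4$ and assume $C_0\ge32A$. The constants $C,c$ below depend on neither $A$ nor $C_0$. At the end we choose $A$ large, and then $C_0$ large.

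Let $N=\lfloor T/W\rfloor-1$ and $\bar\lambda=\sum_j\lambda$, so that $R=\Delta/(\eta T)+\kappa\bar\lambda$. The definitions and (2) give
$$2\le aW\le3,\quad q\le e^{-2},\quad \tfrac T2\le NW\le T,\quad K\ge\tfrac1\omega,\quad K\ell^2\le\kappa aT,\quad\nu\sqrt\omega\le\lambda.\tag{5}$$
By Cauchy–Schwarz, $n_k$ and $n_{k+1}$ are at most $\sqrt{V_k}$.

**Lemma 6.** For $0\le k<N$, let $X_k$ be $\mathcal F_{(k+2)W}$-measurable, and let $B>0$. Each of the following holds with probability at least $1-\delta/4$.

(a) If $\mathbb E_kX_k\ge0$, $|X_k|\le B$, $X_k^2\le B\Sigma_k$ and $\theta\in(0,\frac12]$, then
$$\sum_kX_k\ge-\theta\sum_k\Sigma_k-6B\ell/\theta.$$

(b) If $X_k\ge0$, $\mathbb E_kX_k\le x$ and $\theta\in(0,1)$, then
$$\sum_k\min\Bigl(B,\ (1-\theta)\sum_{i\le k}\theta^{k-i}X_i\Bigr)\le2Nx+\frac{12B\ell}{1-\theta}.$$

*Proof.* (a) Put $z_k=\theta X_k/B$. We have $e^{-z-z^2}\le1-z$ for $|z|\le1/2$. So the product of $e^{-z_k-z_k^2}$ over even $k$ has mean at most one, and so does the product over odd $k$. Apply Markov's inequality to each, and use $\log(8/\delta)\le3\ell$.

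(b) For $y\ge0$,
$$\log(1+y)-\log(1+\theta y)\ge\frac{(1-\theta)y}{1+y}\ge\frac{1-\theta}2\min(1,y).$$
Telescoping gives $\sum_{i\ge0}\min(1,\theta^iy)\le\frac2{1-\theta}\log(1+y)$. Since $\min(B,\cdot)$ is subadditive, the left side of (b) is at most
$$\frac{2B}{1-\theta}\sum_k\log\bigl(1+(1-\theta)X_k/B\bigr).$$
The product of $(1+(1-\theta)X_k/B)\,e^{-(1-\theta)x/B}$ over either parity class has mean at most one. Apply Markov's inequality as before. ∎

**Reduction to bounded noise.** Let $\pi=\delta/(4T)$, and add to step $t$ an independent coin with success probability $\pi$. Let $\mathcal B_t$ be the event that this coin succeeds or $\|\boldsymbol\xi_t\|_1>\bar\sigma/\pi$. Then $\pi\le\mathbb P(\mathcal B_t\mid\mathcal F_{t-1})\le2\pi$.

At the first $t$ at which $\mathcal B_t$ occurs, replace $\boldsymbol\xi_t$ by
$$\mathbb E[\boldsymbol\xi_t\mathbb I_{\mathcal B_t}\mid\mathcal F_{t-1}]\,/\,\mathbb P(\mathcal B_t\mid\mathcal F_{t-1}),$$
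and replace all later noise by zero. The new noise is conditionally centered, satisfies Assumption 3 by Jensen's inequality, and has $\ell_1$-norm at most $\bar\sigma/\pi$. The two runs agree with probability at least $1-\delta/2$. We may therefore assume $\|\boldsymbol\xi_t\|_1\le4T\bar\sigma/\delta$, and prove the theorem with failure probability $\delta/2$.

**Stopping.** Define
$$\bar\Delta=9A^2\eta TR,\qquad r_0=A\ell\eta W\sqrt K,\qquad G=3\bar\Delta/r_0,\qquad B=G\sqrt K+K\bar\lambda .$$
By (2) and (5), $r_0\bar L_1\le1$ and $\bar L_0r_0^2\le\bar\Delta$. Let $\tau$ be the first $k\le N$ with $F_k>\bar\Delta$, and let $\tau=N$ if there is none. Then $\tau\ge1$ and $\{k<\tau\}\in\mathcal F_{kW}$. Lemma 1 gives $\sum_j|H_k|\le G$ for $k<\tau$.

**Lemma 7.** For $t\le(\tau+1)W$ we have $\|\nabla F(\boldsymbol x_t)\|_1\le2G$. For $k<\tau$, with $\epsilon_0=13/C_0\le1/8$,
$$V_k\le9K,\qquad\sum_{i<\tau}V_i\le C\kappa N,\qquad D\le5\lambda\sqrt V+\epsilon_0|H|\min\bigl(1,\sqrt{\omega V}\bigr).\tag{6}$$

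*Proof.* We prove the gradient bound by induction. It holds at time $1$. Suppose it holds up to a time $t\in J_k$ with $k<\tau$. Then all momentum coordinates so far are bounded by $M=2G+4T\bar\sigma/\delta$.

We have $G\le14ATR$. Since $1/a$, $1/b$ and $32A$ are at most $T$, it follows that
$$M\le T^4(\Delta/\eta+\eta\bar L_0+\bar\sigma+d\zeta)/\delta.$$
Hence $\log(1+M^2/\zeta^2)\le8\Lambda$ when $\zeta>0$. For every $\zeta\ge0$, Lemma 2 now gives
$$\sum_{i=kW+1}^tu_i^2\le\min(2W/b,\ 4W+8\Lambda/b)\le4WK$$
in each coordinate. The path from $\boldsymbol x_{kW+1}$ to $\boldsymbol x_{t+1}$ thus has normalized length at most $3\eta W\sqrt K\le3r_0/A$. By (1),
$$\|\nabla F(\boldsymbol x_{t+1})\|_1\le G+(\bar L_0+\bar L_1G)\,3r_0/A\le2G.$$
This completes the induction and proves $V_k\le9K$.

Lemma 2 also gives $\sum_{t\le(\tau+1)W}u_t^2\le8\kappa T$. Each time lies in at most two windows, so the second bound in (6) follows.

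Finally, the path over $J_k$ has length at most $\eta W\sqrt{2V}$. By (1) and (2), $D\le5\lambda\sqrt V+(3\sqrt2/C_0)|H|\sqrt{V/K}$. Now use $\sqrt{V/K}\le\min(3,\sqrt{\omega V})$. ∎

We will repeatedly use the following consequence of (6):
$$D>|H|/4\quad\Longrightarrow\quad|H|+D\le C\lambda\sqrt V.\tag{7}$$

**The momentum over a window.** For $kW\le t'<t\le(k+2)W$, unrolling the recursion gives
$$m_t=\beta_1^{t-t'}m_{t'}+(1-\beta_1^{t-t'})(H+\vartheta D)+\mathcal N_{t',t},\qquad|\vartheta|\le1,\quad|\mathcal N_{t',t}|\le Y,\tag{8}$$
where $\mathcal N_{t',t}=a\sum_{i=t'+1}^t\beta_1^{t-i}\xi_i$ satisfies $\mathbb E_k\mathcal N_{t',t}=0$. The bound by $Y$ holds because $\mathcal N_{t',t}/a$ is a convex combination of the sums $\sum_{i=l}^t\xi_i$ with $t'<l\le t$.

The Burkholder–Davis–Gundy inequality states that $\mathbb E\max_n|\sum_{i\le n}\xi_i|^p\le C\,\mathbb E(\sum_i\xi_i^2)^{p/2}$ for martingale differences, with one constant for all $p\in[1,2]$. Since $(\sum_i\xi_i^2)^{p/2}\le\sum_i|\xi_i|^p$, we obtain
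$$\mathbb E_kY^p\le C\sigma_j^pa^{p-1}\le C\nu^p.\tag{9}$$

**Proof of Lemma 3.** Here $bW\ge1/3$. Write $e_k=|m_{kW}-H_k|$ and $f_k=(s_{kW}-|H_k|)_+$, and let $t=kW+i\in I_k$.

The number $s_t^2$ is a convex combination of $s_{kW}^2$, with weight $\beta_2^i$, and of the values $m_l^2+\zeta^2$ for $kW<l\le t$. So (8) and Minkowski's inequality give
$$|m_t-H|\le\beta_1^ie_k+D+Y,\qquad s_t\le|H|+\beta_2^{i/2}f_k+e_k+D+Y+\zeta.\tag{10}$$
Take $i=W$ and use $|H_{k+1}-H_k|\le D$. This yields
$$e_{k+1}\le qe_k+2D+Y,\qquad f_{k+1}\le e^{-1/6}f_k+e_k+2D+Y+\zeta.$$
Since $1+2q\le2e^{-1/6}$, the recursion for $h_k$ follows.

For the second claim, assume $H\ge0$ by symmetry. If $H=0$ or $D>H/4$, then $H+D\le C\lambda\sqrt V$, and the claim follows from $n_k\le\sqrt V$. So let $H>0$ and $D\le H/4$.

If $h_k+Y+\zeta\le H/4$, then (10) gives $m_t\ge H/2$ and $s_t\le3H/2$ on $I_k$. Thus $u_t\ge1/3$, and the left side of the claim is at least $H/4$.

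Otherwise $H\le4(\min(H,h_k)+\Xi+\lambda)$, and the left side is at least $-\frac54H\langle u_-\rangle_k$. Since $\langle u_-\rangle_k\le\sqrt V$ always holds, it suffices to prove
$$\langle u_-\rangle_k\le C+\sqrt{5YV/H}.\tag{11}$$
For $t'<t$ in $I_k$, (8) gives
$$m_t\ge\beta_1^{t-t'}m_{t'}+\tfrac34(1-\beta_1^{t-t'})H-Y.\tag{12}$$
We split the times with $m_t<0$ into two sets.

* *Times with $m_t\le-2Y$.* By (12), $|m_{t'}|\ge|m_t|/2$ at all earlier times of the block. So, for $t=kW+i$,
$$|u_t|\le2(1-\beta_2^i)^{-1/2}\le2+2/\sqrt{bi}.$$
These times contribute at most $2+4/\sqrt{bW}\le C$ to $\langle u_-\rangle_k$.

* *Times with $-2Y<m_t<0$.* By (12), any two of them satisfy $1-\beta_1^{t-t'}\le4Y/H$. By concavity, $1-\beta_1^{t-t'}\ge(1-q)(t-t')/W$. So there are at most $1+5WY/H$ such times. By Cauchy–Schwarz they contribute at most $1/\sqrt{bW}+\sqrt{5YV/H}$.

This proves (11). ∎

In the next two proofs, $\omega=b/a\le1/6$ and $bW\le3\omega\le1/2$. We write $s=s_{kW}$. By Lemma 2 and $\beta_2^W\ge1-bW$,
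$$s_t\ge(1-3\omega)s\ge s/2\quad(t\in J_k),\qquad s_{t+W}\ge s_t/\sqrt2\quad(t\in I_k).\tag{13}$$

**Proof of Lemma 4.** Assume $H>0$ by symmetry. Until the last line, the constants do not depend on $A_1$.

On the event $D>H/4$, (7) shows that $Q\le H^2/\lambda$ and $Hn_{k+1}$ are both at most $C\lambda V$. On the event $D\le H/4$, (8) gives
$$m_{t+W}\ge qm_t+H/2-Y\qquad(t\in I_k).\tag{14}$$

*Total movement.* Suppose $D\le H/4$ and $Y\le H/4$. By (14), $\mu:=\langle|m|\rangle_k+\langle|m|\rangle_{k+1}\ge H/4$.

With $t_1=kW+1$, (8) gives $|m_t-\beta_1^{t-t_1}m_{t_1}|\le2H$ on $J_k$. Averaging over $I_k$ gives $\mu\ge|m_{t_1}|/4-2H$. Hence $|m_t|\le C\mu$ on $J_k$, and so $s_t\le s+C\sqrt\omega\,\mu$ there. It follows that
$$H(n_k+n_{k+1})\ge\frac{H\mu}{s+C\sqrt\omega\,\mu}\ge cQ.$$
By (9), $\mathbb P_k(Y>H/4)\le C/A_1\le1/2$ for large $A_1$. Therefore
$$\mathbb E_k[H(n_k+n_{k+1})]\ge cQ-C\lambda\mathbb E_kV.\tag{15}$$

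*Movement in the wrong direction.* Suppose $D\le H/4$. By (14), $(m_{t+W})_-\le q(m_t)_-+Y\,\mathbb I(Y>H/2)$. Divide by $s_{t+W}$, and use (13) and $q\sqrt2\le1/4$. Averaging over $I_k$, and including the event $D>H/4$, we always have
$$\langle(Hu)_-\rangle_{k+1}-\tfrac14\langle(Hu)_-\rangle_k\le\Theta+C\lambda V,\qquad\Theta=H\,\mathbb I(Y>H/2)\min\bigl(\sqrt V,\,2Y/s\bigr).$$

If $s\ge\lambda+\sqrt\omega H$, then $\mathbb E_k\Theta\le CH\nu/s\le CQ/A_1$. Otherwise we use
$$\Theta\le A_1\lambda V+\frac{H^2}{A_1\lambda}\mathbb I(Y>H/2),\qquad\mathbb P_k(Y>H/2)\le\min\Bigl(1,\frac{C\nu}H\Bigr)\le\frac{C\lambda}{\lambda+\sqrt\omega H}.$$
In both cases $\mathbb E_k\Theta\le CQ/A_1+A_1\lambda\mathbb E_kV$. Combine this with (15) and fix $A_1$ large. ∎

**Proof of Lemma 5.** Here $\sqrt\omega|H|\le C\lambda$, so (6) gives $D\le C\lambda\sqrt V$. Put
$$r=s+\lambda,\qquad\hat u=\langle u\rangle_{k+1}-q\langle u\rangle_k,\qquad\Omega=\{\omega V\le1/6\}.$$
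Averaging (8) over the pairs $(t,t+W)$ with $t\in I_k$ gives
$$\langle m\rangle_{k+1}-q\langle m\rangle_k=(1-q)(H+\vartheta D)+\mathcal N,\qquad|\vartheta|\le1,\quad\mathbb E_k\mathcal N=0,\quad|\mathcal N|\le Y.$$

On $\Omega$ we have $b\sum_{t\in J_k}u_t^2\le3\omega V\le1/2$. Lemma 2 then gives $s_t^2\le s^2/(1-3\omega V)$ on $J_k$. With (13), this yields $|s_t-s|\le3\omega Vs$, and hence
$$|u_t-m_t/r|=|u_t|\,|r-s_t|/r\le|u_t|(\lambda/r+3\omega V).$$
Therefore, on $\Omega$,
$$H\hat u\ge(1-q)\frac{H^2}r+\frac{H\mathcal N}r-\frac{C|H|\lambda\sqrt V}r-6|H|\omega V^{3/2}\ge\frac{3H^2}{4r}+\frac{H\mathcal N}r-C\lambda V.$$
The last step uses Young's inequality, $r\ge\lambda$, and $|H|\omega V^{3/2}\le C\lambda V\sqrt{\omega V}$.

Outside $\Omega$ we have $1/\omega<6V$. So $|H\hat u|\le C\lambda\sqrt{V/\omega}$ and $H^2/r\le C\lambda/\omega$ are both at most $C\lambda V$. Thus, in all cases,
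$$H\hat u\ge\frac{3H^2}{4r}+\frac Hr\mathcal N\,\mathbb I_\Omega-C\lambda V.$$

By centering, Hölder's inequality, (9) and Markov's inequality,
$$|\mathbb E_k\mathcal N\mathbb I_\Omega|=|\mathbb E_k\mathcal N\mathbb I_{\Omega^c}|\le C\nu(\omega\,\mathbb E_kV)^{1-1/p}\le C\lambda\sqrt{\mathbb E_kV}.$$
The last step uses $V\ge1$ and $p\le2$. The middle term therefore has conditional mean at least $-H^2/(4r)-C\lambda\mathbb E_kV$. Since $H^2/r\ge Q$, the lemma follows. ∎

**Proof of Theorem 1.** Let $\Gamma_k=\sum_j|H_k|$ if $b>a/6$, and $\Gamma_k=\sum_jQ_k$ if $b\le a/6$. We first prove
$$\sum_{k<\tau}\sum_j\bigl(H\langle u\rangle_k-Dn_k\bigr)\ge c\sum_{k<\tau}\Gamma_k-C\,\mathcal R,\qquad\mathcal R=\kappa N\bar\lambda+G\sqrt K\,\ell.\tag{16}$$
By (5) and (6), both $B\ell$ and $\sum_{k<\tau}\sum_j\lambda V$ are at most $C\mathcal R$. When we apply Lemma 6(a), we set $X_k=\Sigma_k=0$ for $k\ge\tau$.

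*Step 1: if $b>a/6$, then (16) holds with probability at least $1-\delta/2$.*

Here $\nu\le C\lambda$. Fix $\theta_1\in(0,1)$. By Cauchy–Schwarz and (9),
$$\mathbb E_k\Xi\le\sqrt{|H|\,\mathbb E_kY\,\mathbb E_kV}\le\theta_1|H|+C_1\lambda\mathbb E_kV/\theta_1$$
for a universal $C_1$. Define
$$X_k=\sum_j\bigl(\theta_1|H|+C_1\lambda V/\theta_1-\Xi\bigr),\qquad\Sigma_k=\sum_j\bigl(\theta_1|H|+C_1\lambda V/\theta_1+\Xi\bigr).$$
Then $\mathbb E_kX_k\ge0$ and $|X_k|\le\Sigma_k\le CB/\theta_1$. Lemma 6(a) with $\theta=1/2$ gives
$$\sum_{k<\tau}\sum_j\Xi\le3\theta_1\sum_{k<\tau}\Gamma_k+C\mathcal R/\theta_1 .$$

Next, $\sum_j\min(|H|,h_k)\le\min(G,\sum_jh_k)$ and $\sum_jh_0\le2G+\bar\lambda$. Unroll the recursion of Lemma 3. Sum the contributions of $h_0$, $D$ and $\zeta$ directly, and apply Lemma 6(b), with cap $G$, to the contribution of $\sum_jY_k$. With (6), this gives
$$\sum_{k<\tau}\sum_j\min(|H|,h_k)\le C\sum_{k<\tau}\sum_jD+CN\bar\lambda+CG\ell\le C\epsilon_0\sum_{k<\tau}\Gamma_k+C\mathcal R .$$
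Insert both estimates into Lemma 3, fix $\theta_1$ small, and take $C_0$ large. This proves (16).

*Step 2: if $b\le a/6$, then (16) holds with probability at least $1-\delta/4$.*

Let $\chi$ equal $1$ on $[0,A_1\nu]$, equal $0$ on $[2A_1\nu,\infty)$, and be linear in between. For real $y$, put $y^\flat=\chi(|y|)y$ and $y^\sharp=y-y^\flat$. Both maps are $3$-Lipschitz. Define $Z=|H^\sharp|(n_k+n_{k+1})$ and
$$P=\frac{H^\flat(\langle u\rangle_{k+1}-q\langle u\rangle_k)}{1-q}+\frac Z2-4\langle(H^\sharp u)_-\rangle_{k+1}+\langle(H^\sharp u)_-\rangle_k,$$
$$\Phi_k(y)=\frac{y^\flat\langle u\rangle_k}{1-q}+\frac{|y^\sharp|n_k}2-4\langle(y^\sharp u)_-\rangle_k .$$
Since $H^\sharp\langle u\rangle_k=|H^\sharp|n_k-2\langle(H^\sharp u)_-\rangle_k$, we have
$$P+\Phi_k(H)-\Phi_{k+1}(H)=H^\flat\langle u\rangle_k+|H^\sharp|n_k-3\langle(H^\sharp u)_-\rangle_k\le H\langle u\rangle_k .$$

The function $\Phi_{k+1}$ is $Cn_{k+1}$-Lipschitz, and $|H_{k+1}-H_k|\le D$. By (6) and $\sqrt\omega|H^\flat|\le C\lambda$, we have $D(n_k+n_{k+1})\le C\lambda V+\epsilon_0Z$. Therefore
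$$H\langle u\rangle_k-Dn_k\ge P+\Phi_k(H_k)-\Phi_{k+1}(H_{k+1})-C\epsilon_0Z-C\lambda V.\tag{17}$$
The $\Phi$ terms telescope. By Lemma 7, their end values, summed over $j$, have modulus at most $CG\sqrt K$.

Add Lemma 5 with weight $\chi(|H|)/(1-q)$ to Lemma 4 with weight $1-\chi(|H|)$. This gives universal $c_2,C_2>0$ for which
$$X_k=\sum_j\bigl(P-Z/4-c_2Q+C_2\lambda V\bigr)$$
satisfies $\mathbb E_kX_k\ge0$.

Put $\Sigma_k=\sum_j(Z+Q+\lambda V)$. Since $V\le9K$ and $Q\le|H|/\sqrt\omega\le|H|\sqrt K$, we have $\Sigma_k\le CB$. Moreover,
$$|X_k|\le C\Sigma_k+C\sum_j\nu\sqrt V,\qquad\Bigl(\sum_j\nu\sqrt V\Bigr)^2\le\frac{\bar\lambda}\omega\sum_j\lambda V\le B\Sigma_k .$$
So $X_k^2\le CB\Sigma_k$ and $|X_k|\le CB$. Lemma 6(a) with $\theta=\min(1/8,c_2/2)$ gives
$$\sum_{k<\tau}\sum_jP\ge\sum_{k<\tau}\sum_j\bigl(Z/8+c_2Q/2\bigr)-C\mathcal R .$$
For large $C_0$, the term $Z/8$ absorbs $C\epsilon_0Z$ in (17). This proves (16).

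*Step 3: the run is not stopped early.*

Combining (4) and (16),
$$F_\tau+c\,\eta W\sum_{k<\tau}\Gamma_k\le\Delta+C\eta T\kappa\bar\lambda+Cr_0G/A\le C\bar\Delta/A .$$
Fix $A$ so large that the right side is at most $\bar\Delta$. Then $F_\tau\le\bar\Delta$, which forces $\tau=N$. Since $F_\tau\ge0$,
$$\frac1N\sum_{k<N}\Gamma_k=O(R).\tag{18}$$
If $b>a/6$, then $\Gamma_k=\|\nabla F(\boldsymbol x_{kW+1})\|_1$ and the proof is complete.

*Step 4: bounding the denominators when $b\le a/6$.*

Let $y_k=|H|+D+Y$. By (8), $|m_t|\le\beta_1^{t-kW}|m_{kW}|+y_k$ on $I_k$. Put $\Psi_k=v_{kW}+16\omega m_{kW}^2$. Since $2\omega\le bW\le3\omega$,
$$\Psi_{k+1}\le e^{-2\omega}v_{kW}+(6+32q^2)\omega m_{kW}^2+38\omega y_k^2\le e^{-2\omega}\Psi_k+38\omega y_k^2 .$$

Let $S_j=\sigma_ja^{1/2}\gamma^{1/2-1/p}+\lambda$, so that $\sum_jS_j\le S+R$. Define
$$w_0=S_j,\qquad w_{k+1}^2=e^{-2\omega}w_k^2+\omega(y_k^2+2S_j^2).$$
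By induction, $w_k\ge S_j$ and $\Psi_k\le38w_k^2$. Also $w_{k+1}\ge\max(e^{-\omega}w_k,\sqrt\omega\,y_k)$. So the denominator of $Q_k$ is at most $Cw_{k+1}$, that is,
$$H_k^2\le CQ_kw_{k+1}.\tag{19}$$

Divide the recursion for $w_{k+1}^2$ by $w_{k+1}$. Using (19) and $D\le5\lambda\sqrt V+|H|$, we get
$$w_{k+1}\le e^{-\omega}w_k+C\omega\bigl(Q+\lambda V+S_j+\min(Y^2/S_j,\ Y/\sqrt\omega)\bigr).\tag{20}$$
The minimum is at most $Y^pS_j^{1-p}\omega^{p/2-1}$. By the first inequality in (9), its conditional mean is at most $CS_j$. Hence $X_k=\sum_j\min(Y^2/S_j,Y/\sqrt\omega)$ satisfies $\mathbb E_kX_k\le x$, where $x=C(S+R)$.

For a sequence $z$, write $\mathcal A_k(z)=(1-e^{-\omega})\sum_{i\le k}e^{-\omega(k-i)}z_i$. Let $E_k=\Gamma_k+\sum_j\lambda V_k$. Unrolling (20) gives
$$\sum_jw_{k+1}\le C\bigl(S+R+\mathcal A_k(E)+\mathcal A_k(X)\bigr).$$

We have $\omega N\ge\gamma T/6\ge C_0\ell/6$. So Lemma 6(b), with cap $16x$, shows that with probability at least $1-\delta/4$,
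$$\sum_{k<N}\min\bigl(16x,\mathcal A_k(X)\bigr)\le2Nx+Cx\ell/\omega\le4Nx .$$
On this event, $\mathcal A_k(X)\ge16x$ for at most $N/4$ indices.

By (6) and (18), the average of $\Gamma_k+\mathcal A_k(E)$ over $k<N$ is $O(R)$. So this quantity is $O(R)$ for at least half of the indices. Some $k<N$ therefore has both $\Gamma_k=O(R)$ and $\sum_jw_{k+1}=O(R+S)$. For this $k$, (19) and Cauchy–Schwarz give
$$\|\nabla F(\boldsymbol x_{kW+1})\|_1\le C\Bigl(\Gamma_k\sum_jw_{k+1}\Bigr)^{1/2}=O\bigl(R+\sqrt{RS}\bigr).$$
Steps 2 and 4 together fail with probability at most $\delta/2$, which completes the proof. ∎
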